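# On the Number of Iterations of Column-and-Constraint Generation under Separate Semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lefebvre (2026) proved that column-and-constraint generation with a positive tolerance terminates when the recourse data are semicontinuous in the first-stage decision and in the scenario separately, and the separation value function is upper semicontinuous. We determine how long termination can take under these assumptions, in terms of the fast-growing functions $F_2$ (exponential), $F_3$ (tower), and so on. For every $n\ge2$, we construct a robust bilevel problem with $n$ uncertain parameters, $n+2$ first-stage variables, and a linear follower whose constraint matrix depends on both. Started from the scenario $(1/k,\dots,1/k)$ with an integer $k\ge8$, the exact algorithm with tolerance $1$ needs more than $F_{n+1}(k-1)$ iterations, and no ties occur during these. Conversely, for semialgebraic problems with rational data, a bounded objective, and lexicographic tie-breaking, the number of iterations is bounded by a problem-dependent iterate of $F_{d+1}$ applied to the input length. Here, $d$ is the smaller of the first-stage and uncertainty dimensions. For this class, the worst case is therefore elementary for $d=1$, lies exactly at level $d+1$ for $d\ge2$, and is Ackermannian when $d$ is not fixed.

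*Key words and phrases.* Column-and-constraint generation, Two-stage robust optimization, Robust bilevel optimization, Iteration complexity, Fast-growing hierarchy.

## 1. Introduction

We consider two-stage robust problems
$$
\inf_{x\in X}\ \sup_{u\in U}\ Q(x,u),\qquad Q(x,u):=\inf_{y\in Y(x,u)}f(x,y,u),\tag{1}
$$
where $X\subseteq\mathbb R^{n_x}$, $U\subseteq\mathbb R^{n_u}$ and $\bar Y\subseteq\mathbb R^{n_y}$ are non-empty and compact, $n_x,n_u\ge1$, and $Y(x,u)\subseteq\bar Y$. The column-and-constraint generation (CCG) algorithm of Zeng and Zhao (2013) solves (1) over finitely many scenarios, adds a scenario that is worst for the resulting decision, and repeats. It is also applied to robust bilevel problems, in which $Y(x,u)$ is the solution set of a follower; see Lefebvre and Thürauf (2026).

Lefebvre (2026, Theorem 2) proved finite termination of CCG for every positive tolerance under topological assumptions alone. In particular, $Y$ only has to be outer semicontinuous in $x$ and in $u$ separately. The proof takes two limits in succession and gives no iteration bound. The bounds in that paper need further structure. One counts the vertices of a polyhedral uncertainty set. The other assumes Hölder continuity and extends a packing argument of Mutapcic and Boyd (2009). Neither depends on the initial scenarios.

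The closest published lower bounds that we know of concern Kelley's cutting-plane method (Hiriart-Urruty and Lemaréchal 1993, Chapter XV; Nesterov 2004, Section 3.3) and dual dynamic programming (Zhang and Sun 2020). Like the packing bound, they are at most polynomial in the inverse tolerance when the dimension is fixed.

One may thus expect that the general termination theorem also has a packing-type version, at least for data described by polynomials. We show that it does not, and we identify the bound that holds instead. Our contributions are the following.

- (i) For each $n\ge2$, we give a robust bilevel problem with a linear follower, $n_u=n$ and $n_x=n+2$ that satisfies all assumptions of the termination theorem. From the scenario $(1/k,\dots,1/k)$ with $k\ge8$, exact CCG needs more than $F_{n+1}(k-1)$ iterations (Theorem 2). Two uncertain parameters already give a tower of exponentials of height $k-1$. The construction lets $x$ and $u$ enter the follower's constraint matrix.
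- (ii) We prove an upper bound at level $\min\{n_x,n_u\}+1$ of the fast-growing hierarchy for semialgebraic problems with rational data, a bounded objective, and lexicographic tie-breaking (Theorem 3). This level is optimal for every value $\min\{n_x,n_u\}\ge2$ (Corollary 1).
- (iii) For the same problems, we show that an elementary bound independent of the initial scenarios is restored by joint semicontinuity. It is also restored by replacing worst-case separation with a distance-based rule (Section 5).

We borrow two ideas from the analysis of Dickson's lemma by McAloon (1984) and Figueira et al. (2011). Long sequences come from nested counters that are reset from a doubling register (Figueira et al. 2011, Example 6.6), and upper bounds come from a function controlling the size of the $t$-th term. The new points are that CCG can be forced to execute such counters on compact boxes, and that separate semicontinuity limits the depth of the nesting to $\min\{n_x,n_u\}$.

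## 2. Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm and $[\alpha]^+:=\max\{\alpha,0\}$.

### 2.1. The Algorithm

The input of CCG consists of a non-empty finite set $U^1\subseteq U$, a tolerance $\varepsilon>0$, and a separation value function $\Phi:\mathbb R\times X\times U\to\bar{\mathbb R}$. Iteration $t=1,2,\dots$ has three steps.

1. Solve the master problem $\min_{x\in X}\max_{u\in U^t}Q(x,u)$. Stop if its value is $\infty$. Otherwise, let $x^t$ be a solution and $x_0^t$ its value.
2. Solve the separation problem $\max_{u\in U}\Phi(x_0^t,x^t,u)$. Let $u^t$ be a solution and $v^t$ its value.
3. Stop if $v^t\le\varepsilon$. Otherwise, set $U^{t+1}:=U^t\cup\{u^t\}$.

The canonical choice is $\Phi^{\rm can}(x_0,x,u):=Q(x,u)-x_0$. The next assumption is the conjunction of A3.1, A4.1 and A5.1 of Lefebvre (2026).

**A2.1.**

- i. *The function $f$ is real-valued and bounded above on $X\times\bar Y\times U$. For all $u\in U$ and $x\in X$, $f(\cdot,\cdot,u)$ is lower semicontinuous and $f(x,\cdot,\cdot)$ is continuous.*
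- ii. *For all $u\in U$ and $x\in X$, the maps $Y(\cdot,u)$ and $Y(x,\cdot)$ are outer semicontinuous.*
- iii. *The function $\Phi$ is upper semicontinuous and never equals $-\infty$. Moreover, $Q(x,u)\le x_0$ implies $\Phi(x_0,x,u)\le0$.*

**Theorem 1** (Lefebvre 2026, Proposition 1, Corollary 2, Lemma 2, Theorem 2). *Under A2.1, the functions $Q(\cdot,u)$ and $Q(x,\cdot)$ are lower semicontinuous. Every feasible master problem and every separation problem has a solution, and CCG terminates for every $\varepsilon>0$.*

### 2.2. Fast-Growing Functions

We write $F^N$ for the $N$-fold iterate of a function $F$. On the positive integers, let
$$
F_1(k):=2k,\qquad F_{i+1}(k):=F_i^k(k).
$$
Thus, $F_2(k)=k2^k$, and $F_3(k)$ is at least a tower of $k$ twos. Each $F_i$ is strictly increasing, $F_{i+1}\ge F_i$, and
$$
F_i^N(k)\le F_{i+1}(\max\{N,k\}).\tag{2}
$$
We call a bound *elementary* if it is at most a fixed iterate of $F_2$. The Ackermann-type function $n\mapsto F_n(n)$ eventually exceeds every primitive recursive function; see, e.g., Schmitz (2016).

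### 2.3. Semialgebraic Sets

A *formula* is a first-order formula over the reals, written with $+,-,\times,\le$ and integer constants in binary. We set $\dim\emptyset:=-1$.

**Lemma 1.** *In items i–iii, all sets, functions and partitions are semialgebraic.*

- i. *If $E\ne\emptyset$, then $\dim(\operatorname{cl}E\setminus E)<\dim E$.*
- ii. *The domain of a function has a finite partition into sets on which the function is continuous.*
- iii. *If $E\subseteq W\times\mathbb R^m$ has closed fibers over $W$, then $W$ has a finite partition into sets $W_l$ such that $E\cap(W_l\times\mathbb R^m)$ is closed in $W_l\times\mathbb R^m$.*
- iv. *There is a universal constant $c_0$ such that a positive number defined by a formula of length $\ell$ is at least $1/F_2^{c_0}(\ell)$.*

Items i–iii follow from Proposition 2.8.13, Theorem 2.3.1 and Theorem 9.3.2 (Hardt triviality) of Bochnak et al. (1998). For item iv, quantifier elimination (Basu et al. 2006, Theorem 14.16) shows that the number is a root of a non-zero integer polynomial with coefficients of elementary size. Cauchy's root bound then applies.

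## 3. A Lower Bound for Robust Bilevel Optimization with a Linear Follower

In this section, $n\ge2$ is fixed. We first define the problem, then describe a long sequence of scenarios, and finally show that CCG has to generate this sequence.

### 3.1. Problem Statement

The only discontinuous ingredient is a variant of the classical separately continuous function $\alpha\gamma/(\alpha^2+\gamma^2)$. For $\alpha,\gamma\in[0,1]$, let
$$
\chi(\alpha,\gamma):=(2\gamma-2\alpha-\alpha\gamma)(4\alpha-2\gamma-\alpha\gamma),\qquad
\beta(\alpha,\gamma):=\begin{cases}\dfrac{\chi(\alpha,\gamma)}{\chi(\alpha,\gamma)+\alpha^2\gamma^2}&\text{if }\chi(\alpha,\gamma)>0,\\[2mm]0&\text{otherwise.}\end{cases}
$$

**Lemma 2.**

- i. *The function $\beta$ is jointly lower semicontinuous and continuous in each argument.*
- ii. *We have $\beta(\alpha,\gamma)>0$ if and only if $\alpha,\gamma>0$ and $1/\gamma+1/2<1/\alpha<2/\gamma-1/2$.*
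- iii. *Let $m<m'<2m$ be integers, $1/\gamma\in[m-1/8,m]$ and $1/\alpha\in[m'-1/8,m']$. Then, $\beta(\alpha,\gamma)\ge1/4$.*

*Proof.* Clearly, $\beta$ is continuous on $(0,1]^2$. Since $\chi(0,\gamma)=-4\gamma^2$ and $\chi(\alpha,0)=-8\alpha^2$, it vanishes on both axes and near each of their points other than the origin. Together with $\beta\ge0$, this proves item i.

For $\alpha,\gamma>0$, we have
$$
\frac{\chi(\alpha,\gamma)}{\alpha^2\gamma^2}=\Big(\frac2\alpha-\frac2\gamma-1\Big)\Big(\frac4\gamma-\frac2\alpha-1\Big).
$$
The factors sum to $2/\gamma-2\ge0$, so they cannot both be negative. This gives item ii. In item iii, they are at least $3/4$ and $1/2$, so $\beta\ge3/11$. □

We write $x=(w,a,b)$ and set
$$
X:=[0,1]^n\times[0,1]\times[-1,1],\qquad U:=[0,1]^n.
$$
A counter with value $m$ will be stored as $1/m$, so that $\iota(\gamma):=\gamma/(1+\gamma)$ increments it. Given $u\in U$ and $a\in[0,1]$, let
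$$
\hat u:=(u_1,\dots,u_{n-1},a),\qquad \omega:=(a+u_1^3-u_n)/2,
$$
and define $n$ update rules with values in $\mathbb R^n$ by
$$
\begin{aligned}
\sigma_1(u,a)&:=\big(\iota(u_1),\,u_2,\dots,u_{n-1},\,a+\iota(u_1)^3-\omega\big),\\
\sigma_i(u,a)&:=\big(\omega,\dots,\omega,\,\iota(\hat u_i),\,\hat u_{i+1},\dots,\hat u_n\big),\qquad i=2,\dots,n.
\end{aligned}
$$
All their components lie in $[-1/2,9/8]$ and are $1$-Lipschitz in $a$. Further, let
$$
\begin{aligned}
Z(w,a,u)&:=\min_{i=1,\dots,n}\Big\{\|w-\sigma_i(u,a)\|+\frac{i\,u_1^2}{8n}\Big\}\in[0,2],\\
S(w,a,u)&:=-u_1+\tfrac14u_1^2\,Z(w,a,u),\\
P(w,u)&:=2-2w_1-\|w-u\|-12\sum_{j=1}^n\beta(w_j,u_j).
\end{aligned}
$$
The function $S$ is $\frac14$-Lipschitz in $a$ and satisfies
$$
-u_1\le S(w,a,u)\le-u_1+u_1^2/2\le0.\tag{3}
$$
Our second-stage value is
$$
Q(x,u):=\max\big\{P(w,u)+b,\ \ S(w,a,u)+b,\ \ |a-u_n|-u_n-b\big\}.\tag{4}
$$

The term $S$ makes the master problem apply an update rule to the newest scenario, preferring rules with a small index. The term $P$ excludes a rule once its counter is exhausted, and it makes the separation problem return $u=w$. The last term sets $a$ to the smallest value of $u_n$ seen so far. This allows the single coordinate $u_n$ to hold both a counter and the register $\omega$.

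**Proposition 1.** *The function (4) is the second-stage value of a problem of the form (1) in which $f$ is linear and $Y(x,u)$ is the solution set of a linear program. This program has $O(n^2)$ variables and constraints, a constant objective, and constraint data that are affine in $(x,u)$. It has exactly one solution for every $(x,u)\in X\times U$, and A2.1 holds for $\Phi=\Phi^{\rm can}$.*

*Proof.* Let the follower choose $y=(\lambda,\delta,r,z,q)\in[-3,3]^{2n+3}$ so as to solve
$$
\begin{aligned}
\min_y\quad&13\sum_j\lambda_j+2\delta+2\sum_ir_i-z+q\\
\text{s.t.}\quad&\lambda_j\ge0,\quad\big(\chi(w_j,u_j)+w_j^2u_j^2\big)\lambda_j\ge\chi(w_j,u_j),&&j=1,\dots,n,\\
&r_i\ge\|w-\sigma_i(u,a)\|,\quad z\le r_i+iu_1^2/(8n),&&i=1,\dots,n,\\
&\delta\ge\|w-u\|,\quad q\ge2-2w_1-\delta-12\textstyle\sum_j\lambda_j+b,\\
&q\ge-u_1+u_1^2z/4+b,\quad q\ge|a-u_n|-u_n-b,
\end{aligned}
$$
and let $f(x,y,u):=q$. The point $y^*$ given by
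$$
\lambda_j=\beta(w_j,u_j),\quad\delta=\|w-u\|,\quad r_i=\|w-\sigma_i(u,a)\|,\quad z=Z(w,a,u),\quad q=Q(x,u)
$$
is feasible. For any feasible $y$, let $\Delta$ denote the difference from $y^*$. The constraints give $\Delta\lambda,\Delta\delta,\Delta r\ge0$ and
$$
[\Delta z]^+\le\sum_i\Delta r_i,\qquad\Delta q\ge-\Delta\delta-12\sum_j\Delta\lambda_j-\tfrac14[-\Delta z]^+.
$$
Hence, the objective value of $y$ exceeds that of $y^*$ by at least
$$
\sum_j\Delta\lambda_j+\Delta\delta+\sum_i\Delta r_i+\tfrac34[-\Delta z]^+.
$$
If $y$ is optimal, this forces $\Delta\lambda$, $\Delta\delta$, $\Delta r$ and $\Delta z$ to vanish, and then $\Delta q=0$. Thus, $Y(x,u)=\{y^*\}$ on $X\times U$. We let $Y$ be empty elsewhere.

By Lemma 2.i, $y^*$ is continuous in $x$ for fixed $u$ and in $u$ for fixed $x$, and $Q$ is jointly upper semicontinuous. Therefore, A2.1 holds.

It remains to make the data affine. Write each norm and absolute value as a system of inequalities, and clear the positive denominators. Every coefficient becomes a polynomial in $(x,u)$ of bounded degree with a bounded number of monomials. The product of a monomial with a follower variable, or with $1$, is computed by a chain of equations $y''=\vartheta y'$, where $\vartheta$ is a component of $(x,u)$. The added variables are uniquely determined, lie in $[-3,3]$, and are separately continuous. □

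### 3.2. A Long Sequence of Scenarios

Let $G_1(\kappa):=2^\kappa\kappa^3$ and $G_{i+1}(\kappa):=G_i^\kappa(\kappa)$, so that $G_i\ge F_{i+1}$. We recursively define sequences of vectors $m\in\mathbb N^n$, called blocks. Within an $i$-block, the entries $m_{i+1},\dots,m_n$ are constant.

- A *$1$-block with start $\kappa$* consists of $\kappa$ vectors, with $m_1=\kappa,\dots,2\kappa-1$ in this order.
- For $i\ge2$, an *$i$-block with start $\kappa$* is a concatenation of $(i-1)$-blocks numbered $l=0,\dots,\kappa-1$. The $l$-th one has start $G_{i-1}^l(\kappa)$ and $m_i=\kappa+l$.

Fix an integer $k\ge8$ and let $m^1,\dots,m^L$ be the $n$-block with start $k$. Let $\kappa_t$ be the start of the $1$-block containing $m^t$. The *type* of $t<L$ is the least $i$ such that $m^t$ and $m^{t+1}$ lie in a common $i$-block.

**Example 1.** For $n=2$ and $k=8$, the sequence is
$$
(8,8),\dots,(15,8),\ (2^{17},9),\dots,(2^{18}-1,9),\ (2^{2^{17}+51},10),\dots
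$$
It ends with the $1$-block in which $m_2=15$.

**Lemma 3.**

- i. *If $t$ has type $i$, then $m^{t+1}=(G_1(\kappa_t),\dots,G_1(\kappa_t),\,m_i^t+1,\,m_{i+1}^t,\dots,m_n^t)$.*
- ii. *We have $G_1(\kappa_t)>m_1^t\ge\dots\ge m_n^t\ge k$. Moreover, $m_1^t$ is strictly increasing and $m_n^t$ is non-decreasing in $t$.*
- iii. *For all $s<t$, there is an index $j$ with $m_j^s<m_j^t<2m_j^s$.*
- iv. *We have $L>F_{n+1}(k-1)$.*

*Proof.* Induction on $i$ gives three properties of an $i$-block with start $\kappa$. It begins with $m_1=\dots=m_i=\kappa$. It satisfies $m_1\ge\dots\ge m_i\ge\kappa$ throughout, because $G_{i-1}^l(\kappa)\ge\kappa+l$. Finally, the start $\kappa'$ of its last $1$-block satisfies $G_1(\kappa')=G_i(\kappa)$.

The start of each $(i-1)$-block inside an $i$-block is obtained from the previous one by applying $G_{i-1}$. This gives item i, and item ii follows since $G_1(\kappa_t)\ge2\kappa_t>m_1^t$.

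For item iii, take the least $j$ such that $m^s$ and $m^t$ lie in a common $j$-block, say with start $\kappa$. Then, $\kappa\le m_j^s<m_j^t<2\kappa$.

A block with start $\kappa$ has at least $\kappa$ elements. Applied to the last $(n-1)$-block, this gives $L\ge G_{n-1}^{k-1}(k)>F_n^{k-1}(k-1)=F_{n+1}(k-1)$. □

We encode $m^t$ by the scenario
$$
\bar u^t:=\Big(\frac1{m_1^t},\dots,\frac1{m_{n-1}^t},\frac1{m_n^t}+e_t\Big),\qquad e_t:=(m_1^t)^{-3}-2^{\kappa_t-m_1^t}\kappa_t^{-3},
$$
and we set $a_t:=1/m_n^t$. Note that $e_t=0$ at the first element of every block. In particular, $\bar u^1=(1/k,\dots,1/k)$.

**Lemma 4.** *All $\bar u^t$ belong to $U$. If $t<L$ has type $i$, then the following holds.*

- i. *We have $a_t=\min_{s\le t}\bar u_n^s$ and $\bar u^{t+1}=\sigma_i(\bar u^t,a_t)$.*
- ii. *We have $P(\bar u^{t+1},\bar u^s)\le-1$ for all $s\le t$.*
- iii. *Let $1\le l<i$ and let $w\in[0,1]^n$ satisfy $\|w-\sigma_l(\bar u^t,a_t)\|\le1/(8(m_1^t)^2)$. Then, $P(w,\bar u^s)>0$ for some $s\le t$.*

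*Proof.* Since $m^32^{-m}$ is decreasing for $m\ge8$, we have $0\le e_t\le(m_1^t)^{-3}\le(m_n^t)^{-3}$. Hence, $\bar u^t\in U$ and $1/\bar u_n^t\ge m_n^t-1/m_n^t$. Consequently,
$$
1/\bar u_j^t\in[m_j^t-1/8,\,m_j^t]\qquad\text{for all }j\text{ and }t.\tag{5}
$$

First, $\bar u_n^s\ge1/m_n^s\ge a_t$ for $s\le t$, with equality at the first element of the $1$-block containing $m^t$. At $(u,a)=(\bar u^t,a_t)$, we have $\hat u_j=1/m_j^t$ for all $j$, and
$$
\omega=2^{\kappa_t-m_1^t-1}\kappa_t^{-3}.
$$
If $i=1$, then $\iota(u_1)^3-\omega=e_{t+1}$. If $i\ge2$, then $m_1^t=2\kappa_t-1$, so $\omega=1/G_1(\kappa_t)$, and $e_{t+1}=0$. In both cases, Lemma 3.i gives item i.

Second, Lemma 3.iii, (5) and Lemma 2.iii give an index $j$ with $\beta(\bar u_j^{t+1},\bar u_j^s)\ge1/4$. This proves item ii.

Third, since $l<i$, the vector $m^t$ is the last element of its $l$-block. Let $\kappa$ be the start of this block and $m^s$ its first element. Then, $m_l^t=2\kappa-1$ and
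$$
\bar u^s=(1/\kappa,\dots,1/\kappa,\ 1/m_{l+1}^t,\dots,1/m_n^t).
$$
Component $l$ of $\sigma_l(\bar u^t,a_t)$ equals $1/(2\kappa)$. Each component $j<l$ equals $1/G_1(\kappa_t)$, which is at most $1/(2\kappa)$ by Lemma 3.ii. Each component $j>l$ is at least $1/m_j^t$; for $l=1$ and $j=n$, this uses $(2\kappa)^{-3}\ge2^{-\kappa}\kappa^{-3}$. Since $m_1^t\ge\kappa$ and $m_1^t\ge m_j^t$, we obtain
$$
w_j\le\frac1{2\kappa}+\frac1{8\kappa^2}\le\frac1{2\kappa-1/2}\quad(j\le l),\qquad
w_j\ge\frac1{m_j^t}-\frac1{8(m_j^t)^2}\ge\frac1{m_j^t+1/2}\quad(j>l).
$$
By Lemma 2.ii, $\beta(w_j,\bar u_j^s)=0$ for every $j$. Thus, $P(w,\bar u^s)\ge1-2w_1>0$. □

### 3.3. The Iterates of CCG

We can now prove the lower bound.

**Theorem 2.** *Let $n\ge2$ and $k\ge8$ be integers and let $\varepsilon\in(0,1]$. Apply CCG with $\Phi=\Phi^{\rm can}$ and $U^1=\{(1/k,\dots,1/k)\}$ to the problem of Proposition 1. Then, CCG terminates, but only after more than $F_{n+1}(k-1)$ iterations. In each of the first $F_{n+1}(k-1)$ iterations, both subproblems have a unique solution, and the worst-case cost of $x^t$ exceeds the optimal value by more than $3/2$.*

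*Proof.* Termination follows from Theorem 1. Let $t<L$ have type $i$, and assume that $U^t=\{\bar u^1,\dots,\bar u^t\}$. We show that iteration $t$ has the stated properties and adds $\bar u^{t+1}$. The theorem then follows by induction and Lemma 3.iv.

*The choice of the update rule.* Write $\mu:=m_1^t\ge 8$ and define
$$
H(w,a):=\max_{s\le t}\ \max\{P(w,\bar u^s),\,S(w,a,\bar u^s)\},\qquad H^*:=-\frac1\mu+\frac{i}{32n\mu^4}\in\Big[-\frac18,0\Big).
$$
We claim that $\bar u^{t+1}$ is the unique minimizer of $H(\cdot,a_t)$ on $[0,1]^n$, with value $H^*$.

For $s<t$, (3) and Lemma 3.ii give
$$
S(w,a,\bar u^s)\le-\frac1{m_1^s}+\frac1{2(m_1^s)^2}\le-\frac1{m_1^s+1}\le-\frac1\mu.
$$
Lemma 4.i gives $S(\bar u^{t+1},a_t,\bar u^t)\le H^*$. With Lemma 4.ii, we get $H(\bar u^{t+1},a_t)\le H^*$.

Conversely, let $H(w,a_t)\le H^*$ and let $l$ attain the minimum defining $Z(w,a_t,\bar u^t)$. From $S(w,a_t,\bar u^t)\le H^*$, we obtain
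$$
\|w-\sigma_l(\bar u^t,a_t)\|\le\frac{i-l}{8n\mu^2}.
$$
Hence, $l\le i$. If $l<i$, Lemma 4.iii gives $H(w,a_t)>0$, a contradiction. Thus, $l=i$, $w=\bar u^{t+1}$, and $S(w,a_t,\bar u^t)=H^*$. This proves the claim.

*The master problem.* The function $\gamma\mapsto|a-\gamma|-\gamma$ is non-increasing. By Lemma 4.i, the master objective is therefore
$$
\max\{H(w,a)+b,\ |a-a_t|-a_t-b\}.
$$
This is at least the average of its two terms. Since $H$ is $\frac14$-Lipschitz in $a$, the average is at least
$$
\tfrac12\big(H(w,a_t)+\tfrac34|a-a_t|-a_t\big)\ \ge\ \tfrac12(H^*-a_t).
$$
Equality holds throughout if and only if $w=\bar u^{t+1}$, $a=a_t$ and $b=-(a_t+H^*)/2$. As $0<a_t\le1/8$, we have $|b|\le1/16$. Hence, this point is the unique solution $x^t$, and $x_0^t<0$.

*The separation problem.* At $x^t=(w,a,b)$, the last two terms in (4) are at most $3/16$ for every $u\in U$. The first term is at most $2-2w_1+b-\|w-u\|$. At $u=w$, Lemma 2.ii shows that it equals $2-2w_1+b>3/2$. Thus, $u^t=w=\bar u^{t+1}$ is the unique maximizer, and $v^t>3/2>\varepsilon$.

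Finally, any $x$ with $w_1=1$ and $a=b=0$ satisfies $Q(x,\cdot)\le0$. The optimal value is therefore at most $0$, whereas $Q(x^t,u^t)>3/2$. □

The last statement shows that stopping on the gap to the best upper bound found so far would not shorten this part of the run.

**Remark 1.** The same function $Q$ arises from $f(x,y,u)=y$ and $Y(x,u)=[Q(x,u),3]$. This map is non-empty-valued, separately outer semicontinuous, and jointly inner semicontinuous on $X\times U$. Hence, the lower bound also holds under the hypotheses of Lefebvre (2026, Theorem 6).

## 4. An Upper Bound for Semialgebraic Problems

In this section, we show that the construction above reaches the highest possible level. We allow any separation value function and work under A2.1 together with the following two assumptions.

**A4.1.** *The tolerance $\varepsilon>0$ is rational. An integer $M\ge1$ bounds $|f|$ on $X\times\bar Y\times U$, as well as the norms of all points of $X$ and $U$. The sets $X$ and $U$, the graphs of $f$ and $Y$, and the hypograph of $\Phi$ are given by formulas.*

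**A4.2.** *The points of $U^1$ are rational. In every iteration, $x^t$ and $u^t$ are the lexicographically smallest solutions of their subproblems.*

These solutions exist because the solution sets are compact. Let $\ell\ge n_x+n_u+2$ bound the encoding length of the data in A4.1, let $\ell_1$ be the encoding length of $U^1$, and set $d:=\min\{n_x,n_u\}$. Distances to and between sets are truncated at $1$, and the distance to the empty set is $1$.

### 4.1. The Singular Sets

Inside $[-M,M]\times X\times U$, define
$$
A:=\{(x_0,x,u):Q(x,u)\le x_0\},\qquad B:=\{(x_0,x,u):\Phi(x_0,x,u)\ge\varepsilon\}.
$$
By A2.1.iii, $B$ is compact and disjoint from $A$. By Theorem 1, the fibers of $A$ over each $x$ and over each $u$ are closed. The set $A$ itself need not be closed.

For $p=(x_0,x,u)$ and $p'=(x_0',x',u')$ in $B$, we write $p\prec p'$ if $(x_0',x',u)\in A$, and we call such a pair *related*. For each $p\in B$, both $\{q\in B:p\prec q\}$ and $\{q\in B:q\prec p\}$ are compact.

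Let $T$ be the number of iterations. For $t<T$, the point $p_t:=(x_0^t,x^t,u^t)$ lies in $B$, and $p_s\prec p_t$ for all $s<t$. Hence, the sets
$$
R_t:=\{q\in B:p_s\prec q\text{ for all }s<t\},\qquad t=1,\dots,T,
$$
are compact and decreasing, and $p_t\in R_t$ for $t<T$.

A packing argument fails where related points come arbitrarily close. We isolate these places by a derivative of Cantor–Bendixson type. Let $B_0:=B$, and let $B_{i+1}$ consist of all $p\in B_i$ such that every neighborhood of $p$ contains a related pair of points of $B_i$. These sets are compact and semialgebraic.

**Lemma 5.** *We have $B_{d+1}=\emptyset$.*

*Proof.* Let $\Pi$ be the projection onto $x$ if $d=n_x$, and onto $u$ otherwise. It suffices to show that $\dim\Pi(B_{i+1})<\dim\Pi(B_i)$ whenever $B_i\ne\emptyset$. By Lemma 1.iii, $\Pi(B_i)$ has a finite partition into sets $W_l$ such that $A\cap\Pi^{-1}(W_l)$ is closed in $\Pi^{-1}(W_l)$.

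Let $p\in B_{i+1}$, and take a sequence of related pairs in $B_i$ converging to $p$. In each pair, combine the $(x_0,x)$-part of the second point with the $u$-part of the first. This gives points of $A$ that converge to $p$ and whose projections lie in $\Pi(B_i)$. Along a subsequence, the projections lie in a single $W_l$. Since $p\notin A$, we must have $\Pi(p)\in\operatorname{cl}W_l\setminus W_l$. Lemma 1.i concludes the proof. □

### 4.2. Approaching a Set without Related Pairs

We call a non-empty compact semialgebraic set $C\subseteq B$ *free* if it contains no related pair. A free set contains at most one iterate, but many iterates may lie near it. We show that every sufficiently close approach lowers an index that is at most $\ell$.

For $q\in C$, let
$$
\eta(q):=\operatorname{dist}\big(C,\{p\in B:p\prec q\}\big).
$$
This number is positive because the two sets are compact and disjoint. Let $D_0:=C$, and let $D_{j+1}$ be the set of limits of sequences in $D_j$ along which $\eta$ tends to $0$. The sets $D_j$ are compact, semialgebraic and decreasing. Let $J_t(C)$ be the number of indices $j\ge0$ with $R_t\cap D_j\ne\emptyset$. It is non-increasing in $t$. Define the threshold
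$$
\theta_t(C):=\begin{cases}\inf\{\eta(q):q\in R_t\cap D_{J_t(C)-1}\}&\text{if }J_t(C)\ge1,\\ \operatorname{dist}(R_t,C)&\text{if }J_t(C)=0.\end{cases}
$$

**Lemma 6.** *Let $C$ be free. Then, $J_t(C)\le\ell$ and $\theta_t(C)>0$ for all $t\le T$. Moreover, if $t\le\tau<T$ and $J_{\tau+1}(C)=J_t(C)$, then $\operatorname{dist}(p_\tau,C)\ge\theta_t(C)$.*

*Proof.* Partition $D_j$ into finitely many semialgebraic sets $E$ on which $\eta$ is continuous. Since $\eta>0$, each point of $D_{j+1}$ lies in some $\operatorname{cl}E\setminus E$. By Lemma 1.i, the dimension drops at each step until the sets are empty. Hence, $J_t(C)\le n_x+n_u+2\le\ell$.

Write $J:=J_t(C)$. If $J=0$, then $R_t$ and $C$ are disjoint compact sets, and $p_\tau\in R_t$. This gives both remaining statements.

Let $J\ge1$. If $\theta_t(C)$ were $0$, compactness of $R_t\cap D_{J-1}$ would give a point of $R_t\cap D_J$, which is empty. Finally, if $J_{\tau+1}(C)=J$, there exists $q\in R_{\tau+1}\cap D_{J-1}\subseteq R_t\cap D_{J-1}$. Then, $p_\tau\prec q$, and so $\operatorname{dist}(p_\tau,C)\ge\eta(q)\ge\theta_t(C)$. □

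Next, we cover the part of $B_i$ away from $B_{i+1}$ by free sets. For $0\le i\le d$ and an integer $h\ge\ell$, let
$$
K_i(h):=\{p\in B_i:\operatorname{dist}(p,B_{i+1})\ge1/(2h)\}.
$$
Let $\gamma$ be the infimum of the distances between related points of $K_i(h)$, truncated at $1$. It is positive because $K_i(h)$ is compact and disjoint from $B_{i+1}$. Tile $[-M,M]^{n_x+n_u+1}$ by closed cubes of side $1/(\lfloor1/\gamma\rfloor+1)<\gamma$. Their non-empty intersections with $K_i(h)$ form a family $\mathcal C_i(h)$ of free sets. By Lemma 5, $\mathcal C_d(h)$ does not depend on $h$.

**Lemma 7.** *There is a universal integer $c\ge1$ such that $g:=F_2^c$ has the following properties for all $0\le i\le d$ and $h\ge\ell$.*

- i. *We have $\ell\,|\mathcal C_i(h)|+1\le g(h)$.*
- ii. *We have $\theta_t(C)\ge1/g(h')$ for all $C\in\mathcal C_i(h)$, $t\le T$, and integers $h'\ge\max\{h,t,\ell_1\}$.*

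*Proof.* All bounds in this proof are universal. The sets $A$ and $B$ and the relation $\prec$ have formulas of length polynomial in $\ell$. Passing from $B_i$ to $B_{i+1}$ increases the length at most polynomially, and there are at most $\ell$ such steps. Hence, $K_i(h)$ and $\gamma$ have formulas of length elementary in $h$. By Lemma 1.iv, $1/\gamma$ is elementary in $h$, and so is the number of cubes. This gives item i.

Each $C\in\mathcal C_i(h)$ then has a formula of length elementary in $h$. By the same reasoning, so do its function $\eta$ and its sets $D_0,\dots,D_\ell$. By A4.2, the points $p_1,\dots,p_{t-1}$ are the unique solution of a formula of length polynomial in $\ell+\ell_1+t$. This formula states that each $x^s$ and each $u^s$ is the lexicographically smallest solution of its subproblem, and that $x_0^s$ is the master value. Thus, $R_t$ and $\theta_t(C)$ have formulas of length elementary in $h'$. Since $\theta_t(C)>0$, Lemma 1.iv gives item ii. □

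### 4.3. The Iteration Bound

**Theorem 3.** *Let A2.1, A4.1 and A4.2 hold. Then, CCG terminates after at most*
$$
F_{d+1}^{N}(\ell+\ell_1)
$$
*iterations, where $d=\min\{n_x,n_u\}$ and $N:=(2c+3)F_2^c(\ell)$ with the universal constant $c$ of Lemma 7. In particular, $N$ does not depend on $U^1$.*

*Proof.* Call an integer interval $[t,t')$ with $1\le t\le t'\le T$ *$(i,h)$-regular* if $h\ge\max\{\ell,\ell_1,t\}$ and
$$
\operatorname{dist}(p_\tau,B_{i+1})\ge1/h\qquad\text{for all }\tau\in[t,t').
$$
We prove by induction on $i=0,\dots,d$ that every such interval satisfies
$$
t'\le F_{i+2}^{c+2}(h).\tag{6}
$$

Call $\tau\in[t,t')$ an *event* if $J_{\tau+1}(C)<J_\tau(C)$ for some $C\in\mathcal C_i(h)$. By Lemma 6, there are at most $\ell|\mathcal C_i(h)|$ events. Deleting them leaves possibly empty intervals $[t_j,t_j')$, $j=1,\dots,\nu$, where
$$
t_1=t,\qquad t_{j+1}=t_j'+1,\qquad t_\nu'=t',\qquad\nu\le\ell|\mathcal C_i(h)|+1\le g(h).
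$$

Let $h'\ge\max\{h,t_j\}$ be an integer and let $\tau\in[t_j,t_j')$. Lemmas 6 and 7.ii give $\operatorname{dist}(p_\tau,K_i(h))\ge1/g(h')$. Every other point of $B_i$ is within $1/(2h)$ of $B_{i+1}$, so its distance from $p_\tau$ is at least $1/(2h)\ge1/g(h')$. Therefore,
$$
\operatorname{dist}(p_\tau,B_i)\ge1/g(h')\qquad\text{for all }\tau\in[t_j,t_j').\tag{7}
$$

Suppose that $i=0$. Since $p_\tau\in B_0$, (7) shows that all intervals $[t_j,t_j')$ are empty. Thus, $t'\le h+g(h)\le F_2^{c+2}(h)$.

Suppose that $i\ge1$. By (7), the interval $[t_j,t_j')$ is $(i-1,g(h'))$-regular. The induction hypothesis gives
$$
t_j'+1\le F_{i+1}^{c+2}(g(h'))+1\le F_{i+1}^{2c+3}(h').
$$
Applying this for $j=1,\dots,\nu$ with $h'=F_{i+1}^{(2c+3)(j-1)}(h)$ yields
$$
t'\le F_{i+1}^{(2c+3)\nu}(h).\tag{8}
$$
As $g(h)\ge F_2^c(2)\ge2c+3$, we have $(2c+3)\nu\le g(h)^2\le F_2^{c+1}(h)$. By (2), $t'\le F_{i+2}(F_2^{c+1}(h))$, which proves (6).

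By Lemma 5, the whole interval $[1,T)$ is $(d,\ell+\ell_1)$-regular. For this interval, $\nu\le g(\ell)$ because $\mathcal C_d(\ell+\ell_1)=\mathcal C_d(\ell)$. The theorem follows from (8) with $i=d$. □

Together with Theorem 2, this determines the level.

**Corollary 1.** *Consider CCG under A2.1, A4.1 and A4.2.*

- i. *For a fixed problem and tolerance with $d=1$, the number of iterations is elementary in $\ell_1$.*
- ii. *For no $d\ge2$ can $F_{d+1}$ be replaced by $F_d$ in Theorem 3, even if $N$ may depend arbitrarily on the problem and the tolerance.*
- iii. *If $d$ is not fixed, no primitive recursive function of $\ell+\ell_1$ bounds the number of iterations.*

*Proof.* Item i is Theorem 3 with $d=1$. For item ii, take the problem of Proposition 1 with $n=d$ and $\varepsilon=1$. It satisfies A4.1, and $\ell_1=O(n\log k)$. For large $k$, both $N$ and $\ell+\ell_1$ are at most $k-1$. Then, (2) and Theorem 2 give $F_d^N(\ell+\ell_1)\le F_{d+1}(k-1)<T$. For item iii, take $k=8$. The input length is polynomial in $n$, whereas $T>F_{n+1}(7)\ge F_n(F_n(7))\ge F_n(n)$. □

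The next example shows that some restriction on ties is needed for any bound to exist.

**Example 2.** Let $X=U=[0,1]^2$, $f(x,y,u)=y$, and
$$
Y(x,u):=\big\{[1-4\beta(x_1,u_1)-4\beta(x_2,u_2)]^+\big\}.
$$
By Lemma 2.i, A2.1 holds for $\Phi^{\rm can}$. Take $\varepsilon=1/2$ and $U^1=\{(1/8,1/8)\}$. For any integer $k\ge8$, Lemma 2 shows that $x^t=u^t=(1/(k+t-1),1/9)$ are valid choices for $t=1,\dots,k$, with $x_0^t=0$ and $v^t=1$. Thus, a single input has arbitrarily long runs, although each run is finite.

## 5. Recovering Elementary Bounds

In this section, we give two ways of excluding the long runs. Neither needs A4.2. The first strengthens the continuity assumptions.

**Proposition 2.** *Let A2.1 and A4.1 hold. Suppose that $Q$ is jointly lower semicontinuous on $X\times U$ or that $\Phi$ is continuous. Then, CCG terminates within $F_2^c(\ell)$ iterations, for any initial scenarios and any tie-breaking.*

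*Proof.* In either case, $\operatorname{cl}A$ is disjoint from $B$. Since $B_1\subseteq B\cap\operatorname{cl}A$, the family $\mathcal C_0(\ell)$ covers $B$. Each of its members contains $p_t$ for at most one $t$. Lemma 7.i, whose proof does not use A4.2, gives the bound. □

This covers the semialgebraic instances of Theorems 7–12 of Lefebvre (2026) when a positive tolerance is used. Our follower does not satisfy the Slater condition or the right-hand-side structure assumed in Section 7 of that paper. Its constraint involving $\chi$ reads $0\ge0$ at $w_j=u_j=0$.

The second way keeps the problem and changes the separation. Let
$$
\Phi^{\rm dist}(x_0,x,u):=\min\Big\{1,\ \inf_{x'\in X}\max\{\|x'-x\|,\ Q(x',u)-x_0\}\Big\}.
$$
This is the truncated distance from $(x_0,x)$ to the epigraph of $Q(\cdot,u)$ over $X$. It follows the idea of deepest cuts (Hosseini and Turner 2021) and resembles the graph-distance function of Lefebvre (2026), with the scenario held fixed.

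**Proposition 3.** *Let A2.1 and A4.1 hold for $\Phi^{\rm can}$ and $\varepsilon$. There exists $\varepsilon'>0$ such that CCG with $\Phi^{\rm dist}$ and tolerance $\varepsilon'$ detects infeasibility or returns an $\varepsilon$-optimal decision. Both $1/\varepsilon'$ and the number of iterations are elementary in $\ell$, for any initial scenarios and any tie-breaking.*

*Proof.* The function $\Phi^{\rm dist}$ is non-negative and $1$-Lipschitz in $(x_0,x)$. It is upper semicontinuous as an infimum of such functions. Since $Q(\cdot,u)$ is lower semicontinuous, it vanishes exactly when $Q(x,u)\le x_0$. Hence, it satisfies A2.1.iii.

Let $B'$ be the projection onto $(x_0,x)$ of the set $B$ defined by $\Phi^{\rm can}$ and $\varepsilon$. The function $\max_{u\in U}\Phi^{\rm dist}(\cdot,\cdot,u)$ is continuous and positive on the compact set $B'$. Let $\varepsilon'$ be half its minimum there, or $1/2$ if $B'$ is empty. By Lemma 1.iv, $1/\varepsilon'$ is elementary in $\ell$.

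A returned point $(x_0^t,x^t)$ lies outside $B'$, so $\sup_uQ(x^t,u)\le x_0^t+\varepsilon$. As $x_0^t$ is a lower bound on the optimal value, $x^t$ is $\varepsilon$-optimal.

Finally, for $s<t$, we have $\Phi^{\rm dist}(x_0^s,x^s,u^s)>\varepsilon'$ and $\Phi^{\rm dist}(x_0^t,x^t,u^s)=0$. The master solutions are thus pairwise more than $\varepsilon'$ apart, and there are at most $(2M/\varepsilon'+1)^{n_x+1}$ of them. □

## 6. Conclusion

Separate semicontinuity suffices for CCG to terminate, but it permits far longer runs than joint semicontinuity. For semialgebraic problems with rational data, a bounded objective, and lexicographic tie-breaking, the worst case lies at level $d+1$ of the fast-growing hierarchy for each $d=\min\{n_x,n_u\}\ge2$. This level is attained without ties by robust bilevel problems with a linear follower.

Our examples have $n_x=n_u+2$ and a recourse value that is not convex in $x$. They also use exact arithmetic and particular initial scenarios. We leave open whether the same level is attained when $n_x<n_u+2$, and how much of the growth remains for generic initial scenarios or inexact subproblems.
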